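\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\KM}{\mathsf T}
\newcommand{\mom}{\mathsf m_2}
\newcommand{\FI}{\mathsf{FI}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\deq}{\coloneqq}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\okm}{\omega_{\mathrm{KM}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
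\newtheorem{remark}[theorem]{Remark}

\title{Integrability thresholds for the stability of the\\ Kim--Milman flow map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chewi, Eichinger, and Pooladian showed that the Kim--Milman map is Lipschitz stable in $W_2$, up to a logarithm, when the log-Hessian of the target along the Ornstein--Uhlenbeck flow has a time-integrable upper bound $\theta_t$. We study how far integrability can be relaxed in estimates that are uniform over targets with a given $\theta$. For $\theta_t\asymp t^{-1}\log^{-\beta}(1/t)$ with $\beta<1$, we construct targets in growing dimension $d$ on which no choice of transport maps is Lipschitz stable up to powers of $\log(d/W_2)$. If the log-Hessians of both targets are bounded on both sides, the threshold drops from $\beta=1$ to $\beta=1/2$, and this is sharp in every dimension $d\ge2$. The Kim--Milman map attains both thresholds.
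\end{abstract}

\section{Introduction}

Write $\gamma$ for the standard Gaussian measure on $\R^d$ and $(q_t^\mu)_{t\ge0}$ for the Ornstein--Uhlenbeck flow started at a probability measure $\mu$. Following this flow backward in time produces the map $\KM^\mu$ of \citet{KM12}, which pushes $\gamma$ onto $\mu$. Much of what is known about this map rests on the hypothesis
\begin{equation}\label{theta}\tag{$\Theta$}
\nabla^2\log\frac{q_t^\mu}{\gamma}\preceq\theta_tI\quad\text{for all }t>0\,,\qquad \mathsf C\deq\int_0^\infty\theta_t\dd t<\infty\,,
\end{equation}
where we take $\theta_t\ge0$. It implies that $\KM^\mu$ is Lipschitz. \citet{CEP26} proved that it also implies stability with respect to the target: if $\mu$ and $\nu$ have second moments $O(d)$ and $W_2(\mu,\nu)\le\delta\le1/2$, then
\begin{equation}\label{eq:cep}
\|\KM^\mu-\KM^\nu\|_{L^2(\gamma)}\lesssim e^{3\mathsf C}\,\delta\log(d/\delta)\,.
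\end{equation}

The integral of $\theta$ enters \eqref{eq:cep} through Gr\"onwall's inequality, which charges every trajectory the worst rate of expansion at every time. The left side, however, is an average, and one may hope that expansion and contraction cancel. How far can the integrability of $\theta$ be relaxed, either for $\KM^\mu$ or for some other transport map?

Call a choice of transport maps \emph{near-Lipschitz} on a class of targets if the maps of any two targets at distance at most $\delta$ differ in $L^2$ by at most $C\delta\log^C(d/\delta)$. Here $\delta$ is small, and $C$ depends neither on the targets nor on $d$.

\begin{theorem}[Informal; see Theorems~\ref{thm:one} and~\ref{thm:two}]\label{thm:intro}
For $\beta\ge0$, let $\theta$ be given by \eqref{eq:theta} and \eqref{eq:abeta}, so that $\theta_t\asymp t^{-1}\log^{-\beta}(1/t)$ as $t\searrow0$.
\begin{enumerate}
\item[(i)] On centered targets with $\nabla^2\log(q_t^\mu/\gamma)\preceq\theta_tI$, a near-Lipschitz choice of transport maps exists if and only if $\beta\ge1$.
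\item[(ii)] On centered targets with $\|\nabla^2\log(q_t^\mu/\gamma)\|_{\op}\le\theta_t$, one exists if and only if $\beta\ge1/2$.
\end{enumerate}
Whenever such a choice exists, the Kim--Milman map is one. The counterexamples in (i) have growing dimension, while those in (ii) exist in each dimension $d\ge2$.
\end{theorem}

Condition \eqref{theta} corresponds to $\beta>1$. On this scale, part (i) says that the hypothesis of \eqref{eq:cep} can be relaxed only to its endpoint, whatever maps are used. Part (ii) says that cancellation does occur when the bound is two-sided and holds for both targets. The relevant quantity is then $\int t\theta_t^2\dd t$ instead of $\int\theta_t\dd t$.

For the lower bounds, we turn a symmetric target through half a revolution. Seen from the rotating frame, each sample must travel to its mirror image, and this is costly if the target conducts mass poorly. A ripple of amplitude $a$ and wavelength $\sqrt t$ in the density contributes about $a/t$ to the log-Hessian, but lowers the conductivity only by about $a^2$. This accounts for the exponent $1/2$. To reach the exponent $1$, we place a much larger ripple at a small angle $\alpha$ to a thin Gaussian direction. The concavity of that direction absorbs all but $\alpha^2/t$ of the positive part of the Hessian, while the conductivity still drops by $\alpha^2$, up to logarithms. Repeating this with fresh thin directions at every scale yields a measure indexed by a tree.

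\section{Notation, preliminaries, and related work}

All measures have finite second moment, and $\mom(\mu)\deq(\int\|x\|^2\dd\mu)^{1/2}$. Throughout, $t$ and $u$ are related by $u=1-e^{-2t}$. Thus $q_t^\mu$ is the law of $X_t=e^{-t}X_0+\sqrt u\,Z$, where $X_0\sim\mu$ and $Z\sim\gamma$ are independent.

\subsection{Classes of targets and moduli of stability}

By Tweedie's identity,
\begin{equation}\label{eq:tweedie}
(e^{2t}-1)\,\nabla^2\log\frac{q_t^\mu}{\gamma}(z)=\frac1u\Cov(X_0\mid X_t=z)-I\,.
\end{equation}
This suggests the following normalization.

\begin{definition}
A \emph{profile} is a nondecreasing function $a:(0,1]\to(0,\infty)$ such that $u^{-1/4}a(u)$ is nonincreasing. We set
\begin{equation}\label{eq:theta}
\theta_t\deq\frac{a(u)}{e^{2t}-1}\,,\qquad I_p(\delta)\deq\int_\delta^1a(u)^p\,\frac{\mathrm du}u\,.
\end{equation}
The class $\cF_d^+$ consists of the centered measures on $\R^d$ with $\nabla^2\log(q_t^\mu/\gamma)\preceq\theta_tI$ everywhere, for all $t>0$. The subclass $\cF_d^\pm$ also requires $\nabla^2\log(q_t^\mu/\gamma)\succeq-\theta_tI$.
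\end{definition}

Both classes are invariant under rotations. The letters $c,C$ denote positive constants that depend only on $a(1)$. Letting $t\to\infty$ in \eqref{eq:tweedie} at $z=0$ shows that $\mom^2(\mu)\le Cd$ on $\cF_d^+$. We also have $\int_t^\infty\theta_s\dd s=\frac12I_1(u)$ and, by monotonicity, $I_p(\delta^2)\le2I_p(\delta)$. The profile in Theorem~\ref{thm:intro} is
\begin{equation}\label{eq:abeta}
a(u)=\bigl(1+4\beta+\log(1/u)\bigr)^{-\beta}\,.
\end{equation}
For this profile, $I_p(\delta)\asymp\log^{1-p\beta}(1/\delta)$ if $p\beta<1$, and $I_p(\delta)=O(\log\log(1/\delta))$ otherwise. With these asymptotics, Theorem~\ref{thm:intro} is immediate from Theorems~\ref{thm:one} and~\ref{thm:two}.

\begin{definition}
A \emph{selection} on a class $\cF$ is a family of random vectors $\mathsf S^\mu\sim\mu$, $\mu\in\cF$, on a common probability space. Define
\[
\omega(\cF,\delta)\deq\inf_{\mathsf S}\,\sup\bigl\{\|\mathsf S^\mu-\mathsf S^\nu\|_{L^2}:\mu,\nu\in\cF,\ W_2(\mu,\nu)\le\delta\bigr\}\,,
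\]
and let $\okm(\cF,\delta)\ge\omega(\cF,\delta)$ be the value of the supremum for $\mathsf S^\mu=\KM^\mu(Z)$.
\end{definition}

A lower bound on $\omega$ applies to all transport maps from a fixed source, including randomized ones.

\subsection{Existing estimates}

Besides \eqref{eq:cep}, which follows from their Theorem~3.5, we use the following facts from \citet{CEP26}. The map $\KM^\mu$ exists for every $\mu$. The stopped map $\KM^\mu_{t\gets}=\KM^{q_t^\mu}$ satisfies
\begin{equation}\label{eq:stop}
\|\KM^\mu-\KM^\mu_{t\gets}\|_{L^2(\gamma)}\le\mom(\mu)\,t+\sqrt{2dt}\,;
\end{equation}
see their Lemma~B.1 and the proof of their Lemma~2.3. If $\mu\in\cF_d^+$, then $q_t^\mu$ satisfies \eqref{theta} for each $t>0$, so their Lemma~A.3 gives
\begin{equation}\label{eq:ode}
\partial_t\KM^\mu_{t\gets}=-\nabla\log\frac{q_t^\mu}{\gamma}\circ\KM^\mu_{t\gets}\,,\qquad\KM^\mu_{\infty\gets}=\mathrm{id}\,.
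\end{equation}
For $\mu\in\cF_d^+$, put $\FI_t\deq\E_{q_t^\nu}\|\nabla\log(q_t^\nu/q_t^\mu)\|^2$ and $\Gamma_t\deq\E_{q_t^\nu}\|\nabla^2\log(q_t^\nu/q_t^\mu)\|_{\HS}^2$. Then
\begin{equation}\label{eq:fisher}
\FI_t\le\frac{C\,W_2^2(\mu,\nu)}{(e^t-1)^2}\,,\qquad\partial_t\FI_t\le-2\Gamma_t+4\theta_t\FI_t\,.
\end{equation}
The first bound is their Lemma~3.6 with $t_0=t/2$, whose proof uses the Hessian bound only on $[t/2,t]$. The second follows from the identity of \citet[Lemma~2]{Wib25}.

We also need a criterion for the log-Sobolev inequality. We normalize $\mathrm{LSI}(\rho)$ so that it holds for $\rho$-strongly log-concave measures. It implies $\Var f\le\rho^{-1}\E\|\nabla f\|^2$. By the Holley--Stroock lemma, multiplying the density by $F>0$ replaces $\rho$ by at least $\rho\inf F/\sup F$.

\begin{lemma}[{\citealp[Theorem~1]{OR07}}]\label{lem:or}
Let $\pi\propto e^{-H}$ on $\R^N$. Suppose that the conditional laws of $x_i$ given the other coordinates satisfy $\mathrm{LSI}(\rho_i)$, and that $|\partial_i\partial_jH|\le k_{ij}$ for $i\ne j$. If the symmetric matrix with diagonal entries $\rho_i$ and off-diagonal entries $-k_{ij}$ is at least $\rho I$, where $\rho>0$, then $\pi$ satisfies $\mathrm{LSI}(\rho)$.
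\end{lemma}

\subsection{Related work}

The closest work is \citet{CEP26}, which builds on \citet{CPZ25}. It includes a lower bound for the Fisher information estimate in \eqref{eq:fisher}, but not for the stability of the maps. Sufficient conditions for \eqref{theta} are given by \citet{MS23}, \citet{BP25}, and \citet{CCE25}. Integrals of the same kind control functional inequalities in the multiscale criteria of \citet{BB21} and \citet{CE22}.

\paragraph{Lower bounds for transport maps.}
For optimal transport maps, counterexamples to stability are due to \citet{Gig11}, \citet{MDC20}, and \citet{Let26}; see \citet{Rua26} and \citet{WW26} for recent work on the exponent $1/3$ for log-concave sources. Arbitrary selections were studied by \citet{LA19}, who showed that none is Lipschitz on the class of all measures when $d\ge2$. Our Lemma~\ref{lem:rot} adapts to smooth targets the familiar example of two rotating atoms, which appears in \citet{MDC20} and, as an obstruction to all selections, in \citet{Lav19}.

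\paragraph{Oscillations at many scales.}
Riesz products are classical, as is the appearance of square-summability as a threshold for singular measures \citep{Zyg59,Kah69}. The geometric decay of conductivity across many scales is known in homogenization \citep{BO03}, and our test functions are approximate correctors in the sense of that theory. To our knowledge, the use of thin directions to hide oscillations from a one-sided Hessian bound is new.

\section{Main results}

\subsection{Rotations and starting point}

For even $d$, let $R_s$ rotate each plane $(x_{2i-1},x_{2i})$ by the angle $s$, and write $\cO(\mu)\deq\{(R_s)_\sharp\mu:s\in\R\}$. All of our lower bounds come from the next lemma.

\begin{lemma}\label{lem:rot}
Let $d$ be even, and let $\mu$ be invariant under $x\mapsto-x$, with $\mom(\mu)\le m$. Suppose that an odd $C^2$ function $\Phi$ satisfies
\[
\E_\mu|\Phi|\ge\tfrac12\,,\qquad\|\nabla\Phi\|_{L^2(\mu)}\le\Lambda^{-1}\,,\qquad\sup\|\nabla^2\Phi\|_{\op}\le B\,.
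\]
Then, for $0<\delta\le m/\max\{1,B\Lambda^2\}$,
\[
1+\frac{\omega(\cO(\mu),\delta)}\delta\ge\frac\Lambda{10m}\,.
\]
\end{lemma}

\begin{proof}
Let $N\deq\lceil\pi m/\delta\rceil\le5m/\delta$ and $\mu_j\deq(R_{j\pi/N})_\sharp\mu$. Then $W_2(\mu_j,\mu_{j+1})\le\pi m/N\le\delta$. Given a selection, set
\[
Y_j\deq R_{-j\pi/N}\,\mathsf S^{\mu_j}\,,\qquad\eta\deq\delta+\max_{j<N}\|\mathsf S^{\mu_{j+1}}-\mathsf S^{\mu_j}\|_{L^2}\,.
\]
Each $Y_j$ has law $\mu$, and $\|Y_{j+1}-Y_j\|_{L^2}\le\eta$. Since $\mu_N=\mu_0$, we have $Y_N=-Y_0$. Taylor's formula and Cauchy--Schwarz give
\[
1\le\E|\Phi(Y_N)-\Phi(Y_0)|\le N\Bigl(\frac\eta\Lambda+\frac{B\eta^2}2\Bigr)\,.
\]
If $\eta\le\Lambda\delta/(10m)$, the right side is at most $5(\frac1{10}+\frac1{200})<1$, a contradiction.
\end{proof}

\subsection{Warm-up: Two planar examples}

A single bottleneck already shows that the factor $e^{3\mathsf C}$ in \eqref{eq:cep} cannot be made subexponential, nor be replaced by a function of the Lipschitz constant of $\KM^\mu$.

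\begin{proposition}
Let $d=2$.
\begin{enumerate}
\item[(a)] The measure $\mu=\frac12\cN(Le_1,I)+\frac12\cN(-Le_1,I)$ satisfies \eqref{theta} with $\mathsf C=L^2/2$. For $\delta=e^{-2\mathsf C}$, we have $\omega(\cO(\mu),\delta)\ge e^{(1/2-o(1))\mathsf C}\,\delta$ as $L\to\infty$.
\item[(b)] If $\cF$ is the class of centered targets whose Kim--Milman map is $1$-Lipschitz, then $\omega(\cF,\delta)\gtrsim\delta^{3/4}$ for small $\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a smooth odd function $\Phi$ of $x_1$ that equals $1$ for $x_1\ge1$.

(a) Up to an additive constant, $\log(q_t^\mu/\gamma)=\log\cosh(Le^{-t}x_1)$, so we may take $\theta_t=L^2e^{-2t}$. Since $\mu(|x_1|<1)\le e^{-(L-1)^2/2}$, Lemma~\ref{lem:rot} applies for large $L$ with $\Lambda\asymp e^{(L-1)^2/4}$ and $m=2L$.

(b) Let $[z]_\eps$ be the projection of $z$ onto $[-\eps,\eps]$. For the law of $(\eps^{-1}[Z_1]_\eps,0)$, the lemma applies with $\Lambda\asymp\eps^{-1/2}$ and $m=1$. It gives $\omega\gtrsim\eps^{1/2}$ at $\delta\asymp\eps$. After dilating by $\eps$, this becomes $\omega\gtrsim\eps^{3/2}$ at $\delta\asymp\eps^2$. The Kim--Milman construction commutes with rotations and products, and is monotone on the line. Hence the map of the dilated measure is $z\mapsto([z_1]_\eps,0)$, and its whole orbit lies in $\cF$.
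\end{proof}

\subsection{The threshold for one-sided bounds}

In these examples, the right side of \eqref{eq:tweedie} is large at some time. We now turn to targets for which its positive part is small at all times.

\begin{theorem}[Main theorem]\label{thm:one}
Let $a$ be a profile and $0<\delta\le e^{-3}$. There is a dimension $d\le1/\delta$ such that
\begin{equation}\label{eq:one_lb}
1+\frac{\omega(\cF_d^+,\delta)}\delta\ge c\exp\Bigl(\frac{c\,I_1(\delta)}{(\log\log(1/\delta))^4}\Bigr)\,.
\end{equation}
Conversely, in every dimension,
\begin{equation}\label{eq:one_ub}
\okm(\cF_d^+,\delta)\le C\delta\log(d/\delta)\exp\bigl(3I_1(\delta/d)\bigr)\,.
\end{equation}
\end{theorem}

For $d\le1/\delta$, we have $I_1(\delta/d)\le2I_1(\delta)$, so the two exponents agree up to a power of $\log\log(1/\delta)$. The new part is the lower bound; \eqref{eq:one_ub} is \eqref{eq:cep} combined with early stopping. Each target in our construction is smooth and satisfies \eqref{theta} with some finite constant. What fails is an estimate that is uniform over the class.

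\subsubsection{Proof via a tree of thin coordinates}

Fix an integer $n\ge1$ and $0<\alpha\le1/10$, and set
\[
\eps\deq\frac{\alpha^2}{4n}\,,\quad K^2\deq8\log\frac1\eps\,,\quad b\deq\frac1{12K^2}\,,\quad\sigma_k\deq\Bigl(\frac\alpha4\Bigr)^k\,,\quad\kappa_k\deq\frac K{\sigma_k}\,,\quad\lambda_k\deq\alpha\kappa_k\,.
\]
Then $n\eps\le1/400$, $K^2\ge47$, $\sigma_{k+1}\le\sigma_k/40$, and $\lambda_{k+1}=4\kappa_k$. Define
\[
p_k(x,y)\deq1+b\cos(\lambda_kx+\kappa_ky)-b\eps^4\cos(\lambda_kx)\,.
\]
Because $\eps^4=e^{-K^2/2}$, the function $p_k(x,\cdot)$ is a probability density with respect to $\cN(0,\sigma_k^2)$.

Let $\mu_0\deq\cN(0,1)$. To sample $(x,y)\in\R^{2^{k-1}}\times\R^{2^{k-1}}$ from $\mu_k$, draw $x\sim\mu_{k-1}$ and then draw the $y_i$ independently from $p_k(x_i,\cdot)\,\cN(0,\sigma_k^2)$. Our target is $\mu\deq\mu_n$, in dimension $2^n$. It is invariant under $x\mapsto-x$, and $\mom(\mu)\le2$.

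We say that $y_i$ has \emph{level} $k$ and \emph{parent} $x_i$. The coordinates then form a tree, in which a vertex of level $k$ has one child at each of the levels $k+1,\dots,n$. We write $v^-$ for the parent of $v$, and $\sigma_v,\kappa_v,\lambda_v,p_v$ for the quantities at the level of $v$.

The first proposition shows that each level lowers the conductivity by a fixed factor.

\begin{proposition}\label{prop:test}
The measure $\mu$ admits a function $\Phi$ as in Lemma~\ref{lem:rot}, with
\[
\Lambda=\exp\Bigl(\frac{n\alpha^2}{(48K^2)^2}\Bigr)\,,\qquad B\Lambda^2\le\sigma_n^{-2}\,.
\]
\end{proposition}

\begin{proof}
Let $\tau\deq\alpha b/2$. Define $G_k:\R^{2^k}\to\R^{2^{k-1}}$ and the odd function $\Phi$ by
\[
G_k(x,y)_i\deq x_i-\frac\tau{\kappa_k}\sin(\lambda_kx_i+\kappa_ky_i)\,,\qquad\Phi\deq G_1\circ\dots\circ G_n\,.
\]
For $X\sim\mu$, let $X^{(k)}$ be its first $2^k$ coordinates, and let $\tilde X^{(k)}\deq G_{k+1}\circ\dots\circ G_n(X)$. Then
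\[
\|\tilde X^{(k)}-X^{(k)}\|_\infty\le\sum_{j>k}\frac\tau{\kappa_j}\le\frac{\alpha\tau}{2\kappa_k}\,.
\]
Taking $k=0$ gives $\E|\Phi(X)|\ge1/2$. For $k\ge1$, let $\psi_{k,i}$ and $\tilde\psi_{k,i}$ be the values of the phase $\lambda_kx_i+\kappa_ky_i$ at $X^{(k)}$ and $\tilde X^{(k)}$. They differ by at most $\alpha\tau$.

At $\tilde X^{(k)}$, the nonzero partial derivatives of $(G_k)_i$ are $1-\alpha\tau\cos\tilde\psi_{k,i}$ and $-\tau\cos\tilde\psi_{k,i}$. Their squares are at most
\[
A_{k,i}\deq1-2\alpha\tau\cos\psi_{k,i}+3\alpha^2\tau^2\qquad\text{and}\qquad\tau^2\,.
\]
Define weights $w^{(k)}\in\R^{2^k}$, depending only on $X^{(k)}$, by $w^{(0)}\deq1$ and
\[
w^{(k)}_i\deq A_{k,i}\,w_i^{(k-1)}\,,\qquad w^{(k)}_{i+2^{k-1}}\deq\tau^2w_i^{(k-1)}\qquad(i\le2^{k-1})\,.
\]
Each input of $G_k$ affects only one output, so the chain rule gives $(\partial_v\Phi(X))^2\le w_v^{(n)}$ for every $v$. A Gaussian integral, with $x=X_i^{(k-1)}$, shows that
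\[
\E[\cos\psi_{k,i}\mid X^{(k-1)}]=\eps^4\cos(\lambda_kx)+b\Bigl(\frac{1+\eps^{16}\cos(2\lambda_kx)}2-\eps^8\cos^2(\lambda_kx)\Bigr)\,.
\]
This is at least $b/2-2\eps^4\ge0.45\,b$. Hence
\[
\E[A_{k,i}+\tau^2\mid X^{(k-1)}]\le1-1.8\,\tau^2+1.03\,\tau^2\le1-\tau^2/2\,.
\]
By induction, $\E\|\nabla\Phi(X)\|^2\le\E\sum_vw_v^{(n)}\le e^{-n\tau^2/2}=\Lambda^{-2}$.

Finally, $G_k$ is $2$-Lipschitz and its second derivative has norm at most $2\tau\kappa_k\le1/\sigma_k$. The supremum $B_k$ of $\|\nabla^2(G_1\circ\dots\circ G_k)\|_{\op}$ therefore satisfies $B_k\le4B_{k-1}+2^{k-1}/\sigma_k$, which gives $B_k\le2^k/\sigma_k$. Since $\Lambda^2\le2^n$, we obtain $B_n\Lambda^2\le\sigma_n^{-2}$.
\end{proof}

The second proposition shows that the one-sided Hessian bound is also quadratic in $\alpha$.

\begin{proposition}\label{prop:cov}
For $X_0\sim\mu$, every $t>0$, and every $z$,
\[
\Cov(X_0\mid X_t=z)\preceq u\,\bigl(1+7\alpha^2\min\{1,u/\sigma_n^2\}\bigr)\,I\,.
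\]
\end{proposition}

\begin{proof}
For suitable centers $m_v$, the conditional law is
\[
\pi(\mathrm dx)\propto\prod_{v\ne\text{root}}p_v(x_{v^-},x_v)\,\prod_v\cN(m_v,s_v)(\mathrm dx_v)\,,\qquad\frac1{s_v}=\frac1u-1+\frac1{\sigma_v^2}\,.
\]
This is a Markov field on the tree. Call $v$ \emph{fine} if $5\sigma_v^2\le u$, and \emph{coarse} otherwise. The root is coarse, descendants of fine vertices are fine, and $\sigma_v^2/2\le s_v\le\sigma_v^2$ for fine $v$. We bound $\Var_\pi\langle h,x\rangle$ for a fixed vector $h$.

\medskip\noindent\textbf{Step 1: integrating out the fine vertices.}
Let $T_v$ be the subtree rooted at $v$. Put $L_v\deq\sum_{w\in T_v}h_wx_w$ and $H_v\deq(\sum_{w\in T_v}h_w^2)^{1/2}$. We claim that, for fine $v$:
\begin{enumerate}
\item[(a)] integrating out $T_v$ leaves a function of $x=x_{v^-}$ proportional to $1+\re(\zeta_ve^{i\lambda_vx})$, where $|\zeta_v|\le\eps$;
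\item[(b)] $g_v(x)\deq\E_\pi[L_v\mid x_{v^-}=x]$ is $\eps H_v$-Lipschitz and lies within $\eps\sigma_vH_v$ of a constant;
\item[(c)] $\Var_\pi(L_v\mid x_{v^-})\le5\sigma_v^2H_v^2$.
\end{enumerate}
We argue by induction from the leaves. With $w$ ranging over the children of $v$, write
\[
F(y)\deq\prod_w\bigl(1+\re(\zeta_we^{i\lambda_wy})\bigr)=1+\sum_\xi\hat F_\xi\,e^{i\xi y}\,.
\]
Here $\sum_\xi|\hat F_\xi|\le(1+\eps)^n-1\le0.01$. The $\lambda_w$ are at least $4\kappa_v$, with successive ratios at least $40$, so every frequency in the sum has $|\xi|\ge2\kappa_v$. For $y\sim\cN(m_v,s_v)$ and any $|\xi|\ge\kappa_v$, we have $s_v\xi^2\ge K^2/2$, and therefore
\[
|\E e^{i\xi y}|\le\eps\,,\qquad|\E(y-m_v)e^{i\xi y}|=s_v|\xi|\,e^{-s_v\xi^2/2}\le\sigma_ve^{-s_v\xi^2/4}\le\eps\sigma_v\,.
\]
Let $\nu\propto F\,\cN(m_v,s_v)$. Applying these bounds term by term gives
\begin{equation}\label{eq:damp}
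|\E_\nu e^{i\kappa_vy}|\le2\eps\,,\qquad|\Cov_\nu(y,e^{i\kappa_vy})|\le2\eps\sigma_v\,,
\end{equation}
where the covariance is taken to be bilinear. The function in (a) is proportional to $\E_\nu p_v(x,\cdot)$. Thus (a) holds with $\zeta_v=b\,(\E_\nu e^{i\kappa_vy}-\eps^4)$.

Given $x_{v^-}=x$, the law of $x_v$ is proportional to $p_v(x,\cdot)\,\nu$. Put $G(y)\deq h_vy+\sum_wg_w(y)$, which is $\E_\pi[L_v\mid x_v=y]$. Then
\[
g_v(x)=\E_\nu G+\frac{b\,\re(\chi e^{i\lambda_vx})}{1+\re(\zeta_ve^{i\lambda_vx})}\,,\qquad\chi\deq\Cov_\nu(G,e^{i\kappa_vy})\,.
\]
By \eqref{eq:damp} and (b) for the children, $|\chi|\le2\eps\sigma_v|h_v|+\sum_w\eps\sigma_wH_w\le3\eps\sigma_vH_v$. The fraction is bounded by $2b|\chi|$, and its derivative by $2b\lambda_v|\chi|\le6b\alpha K\eps H_v$. This proves (b).

For (c), the Lipschitz constant of $G$ is at most $(1+n\eps)H_v\le\sqrt2H_v$. The conditional law of $x_v$ has density at most $2$ with respect to $\cN(m_v,s_v)$. The law of total variance now gives
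\[
\Var_\pi(L_v\mid x_{v^-})\le4\sigma_v^2H_v^2+\sum_w5\sigma_w^2H_w^2\le5\sigma_v^2H_v^2\,.
\]

\medskip\noindent\textbf{Step 2: the coarse marginal.}
By (a), the marginal of the coarse coordinates has the same form as $\pi$, with an additional factor $F_v(x_v)$ at each vertex. These factors satisfy
\[
\frac{\inf F_v}{\sup F_v}\ge\vartheta\deq1-2n\eps=1-\frac{\alpha^2}2\,.
\]
If no vertex is fine, we take $\vartheta\deq1$ instead. Since $3b\kappa_v^2=1/(4\sigma_v^2)$, direct differentiation gives
\[
|\partial_y^2\log p_v|\le\frac1{4\sigma_v^2}\,,\qquad|\partial_x\partial_y\log p_v|\le\frac\alpha{4\sigma_v^2}\,,\qquad|\partial_x^2\log p_v|\le\frac{\alpha^2}{4\sigma_v^2}\,.
\]
Let $j$ be the last coarse level and $D\deq\sum_{k=1}^j\alpha^2/(4\sigma_k^2)$. Then $2Du\le\alpha^2u/\sigma_j^2\le5\alpha^2$. By strong log-concavity and Holley--Stroock, the one-site conditional laws satisfy $\mathrm{LSI}(\rho_v)$ with
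\[
\rho_{\text{root}}=\vartheta\Bigl(\frac1u-D\Bigr)\,,\qquad\rho_v=\vartheta\Bigl(\frac1u-D+\frac1{2\sigma_v^2}\Bigr)\quad(v\ne\text{root})\,.
\]
The surplus $1/(2\sigma_v^2)$ absorbs the interaction with the parent. Indeed, $2\alpha|r_vr_{v^-}|\le r_v^2+\alpha^2r_{v^-}^2$, so for every vector $r$ indexed by the coarse vertices,
\[
\sum_v\rho_vr_v^2-2\sum_{v\ne\text{root}}\frac\alpha{4\sigma_v^2}\,|r_vr_{v^-}|\ge\rho\,\|r\|^2\,,\qquad\rho\deq\frac{\vartheta-2Du}u\,.
\]
By Lemma~\ref{lem:or}, the coarse marginal satisfies $\mathrm{LSI}(\rho)$.

\medskip\noindent\textbf{Step 3: conclusion.}
Split $h$ into its coarse and fine parts $h'$ and $h''$. Every vertex has at most $n$ children. By (b), the conditional mean of $\langle h,x\rangle$ given the coarse coordinates is therefore Lipschitz with constant $\|h'\|+\sqrt n\,\eps\|h''\|$. By (c), the conditional variance is at most $u\|h''\|^2$. Since $u\le1/\rho$ and $\sqrt n\,\eps\le\alpha^2/4$,
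\[
\Var_\pi\langle h,x\rangle\le\frac{1+\alpha^2/2}\rho\,\|h\|^2\le u\,\frac{1+\alpha^2/2}{1-11\alpha^2/2}\,\|h\|^2\le u\,(1+7\alpha^2)\,\|h\|^2\,.
\]
If $u\le\sigma_n^2$, no vertex is fine. In that case the variance is at most $\|h\|^2/\rho\le u\,(1+2\alpha^2u/\sigma_n^2)\,\|h\|^2$.
\end{proof}

It remains to fit $n$ and $\alpha$ to the profile.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $\ell\deq\log(1/\delta)\ge3$. Choose $r\in[1,\ell]$ to maximize $r\,a(e^{-r})$, and call the maximum $A$. Then
\[
I_1(\delta)=\int_0^\ell a(e^{-s})\dd s\le a(1)+A\log\ell\,.
\]
It thus suffices to bound the left side of \eqref{eq:one_lb} below by $c\exp(cA/\log^3\ell)$. We may assume that $A\ge C_0\log^3\ell$ for a large constant $C_0$, since otherwise this is trivial.

Take
\[
\alpha^2\deq\frac{a(e^{-r})}{7+100\,a(1)}\,,\qquad n\deq\Bigl\lfloor\frac r{2\log(4/\alpha)}\Bigr\rfloor\,.
\]
From $a(e^{-r})\ge1/\ell$ we get $\log(4/\alpha)\le C\log\ell$. Since $r\ge A/a(1)$, a large $C_0$ ensures $n\ge1$. It follows that $cr/\log\ell\le n\le\ell$ and $K^2\le C\log\ell$.

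By construction, $\sigma_n^2\ge e^{-r}\ge\delta$, so $d=2^n\le1/\delta$. The properties of a profile give
\[
7\alpha^2\min\{1,u/\sigma_n^2\}\le a(\sigma_n^2)\min\{1,u/\sigma_n^2\}\le a(u)\,.
\]
Hence $\cO(\mu)\subset\cF_d^+$, by Proposition~\ref{prop:cov} and \eqref{eq:tweedie}. By Proposition~\ref{prop:test}, Lemma~\ref{lem:rot} applies with $m=2$ and $\log\Lambda\ge cA/\log^3\ell$. This proves \eqref{eq:one_lb}.

For \eqref{eq:one_ub}, let $\mu,\nu\in\cF_d^+$ have $W_2(\mu,\nu)\le\delta$, and put $t_0\deq\delta^2/d$. The measure $q_{t_0}^\mu$ satisfies \eqref{theta} with $\mathsf C\le\frac12I_1(t_0)\le I_1(\delta/d)$, and $W_2(q_{t_0}^\mu,q_{t_0}^\nu)\le\delta$. Apply \eqref{eq:cep} to this pair. By \eqref{eq:stop}, the remaining error is at most $C\delta$.
\end{proof}

\begin{remark}
The function $\Phi$ shows that the Poincar\'e constant of the tree measure is at least $\Lambda^2/4$. In the other direction, Proposition~\ref{prop:cov} and the bound $\operatorname{Lip}(\KM^\mu)\le e^{\mathsf C}$ of \citet{MS23} show that it is at most $\exp(O(n\alpha^2\log(1/\alpha)))$. The two exponents differ by a factor $O(\log^3(n/\alpha))$. Thus \eqref{theta} is nearly sharp as a criterion for the Poincar\'e inequality as well, even when $t\theta_t$ is uniformly small.
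\end{remark}

\subsection{The threshold for two-sided bounds}

The tree relies on directions of strong concavity. Under a two-sided bound, $I_2$ takes the place of $I_1$.

\begin{theorem}\label{thm:two}
Let $a$ be a profile and $0<\delta\le e^{-3}$. In every dimension,
\begin{equation}\label{eq:two_ub}
\okm(\cF_d^\pm,\delta)\le C\delta\sqrt{\log(d/\delta)}\,\exp\bigl(CI_2(\delta/d)\bigr)\,.
\end{equation}
Conversely, in every dimension $d\ge2$,
\begin{equation}\label{eq:two_lb}
1+\frac{\omega(\cF_d^\pm,\delta)}\delta\ge c\exp\bigl(cI_2(\delta)\bigr)\,.
\end{equation}
\end{theorem}

The lower bound uses a Riesz product and is proved in Appendix~\ref{app:riesz}. For the upper bound, we track the distance between the two flows together with the discrepancy of their Jacobians. We need the following lemma, proved in Appendix~\ref{app:third}.

\begin{lemma}\label{lem:third}
If $\mu\in\cF_d^\pm$, then $\nabla^2\log(q_t^\mu/\gamma)$ is Lipschitz in the Hilbert--Schmidt norm, with constant $\eta_t\deq Ca(u)\,(e^{2t}-1)^{-3/2}$.
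\end{lemma}

\begin{proof}[Proof of \eqref{eq:two_ub}]
Let $\mu,\nu\in\cF_d^\pm$ have $W_2(\mu,\nu)\le\delta$. Write $X\deq\KM^\mu_{t\gets}(Z)$ and $Y\deq\KM^\nu_{t\gets}(Z)$, and set
\[
H^\mu\deq\nabla^2\log(q_t^\mu/\gamma)(X)\,,\qquad H^\nu\deq\nabla^2\log(q_t^\nu/\gamma)(Y)\,.
\]
Since $\int_t^\infty\theta_s\dd s<\infty$, the two stopped maps are bi-Lipschitz $C^1$ diffeomorphisms for each $t>0$. Let $M$ be the Jacobian of the map $X\mapsto Y$, and define
\[
\Delta_t^2\deq\E\|Y-X\|^2\,,\qquad N_t^2\deq\E\|M-I\|_{\HS}^2+\E\|M^{-1}-I\|_{\HS}^2\,.
\]
Both quantities vanish as $t\to\infty$.

Differentiating \eqref{eq:ode} in space gives
\[
-\partial_tM=H^\nu(M-I)-(M-I)H^\mu+(H^\nu-H^\mu)\,.
\]
The same equation holds for $M^{-1}$ with $\mu$ and $\nu$ exchanged. By Lemma~\ref{lem:third}, the $L^2$ norm of $\|H^\nu-H^\mu\|_{\HS}$ is at most $\sqrt{\Gamma_t}+\eta_t\Delta_t$. Therefore
\begin{equation}\label{eq:N}
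-\partial_tN_t^2\le4\theta_tN_t^2+3N_t\bigl(\sqrt{\Gamma_t}+\eta_t\Delta_t\bigr)\,.
\end{equation}
For $\Delta_t$, we integrate by parts against $q_t^\nu$ and $q_t^\mu$, as \citet{BGG12} do for optimal maps:
\begin{align}
-\partial_t\Delta_t^2&=2\Delta_t^2+2\,\E\langle Y-X,\nabla\log q_t^\nu(Y)-\nabla\log q_t^\mu(X)\rangle\notag\\
&=2\Delta_t^2+2\,\E\tr(M+M^{-1}-2I)\le2\Delta_t^2+N_t^2\,.\label{eq:D}
\end{align}
The last step uses $M+M^{-1}-2I=-(M-I)(M^{-1}-I)$. The coefficient $\theta_t$ does not appear in \eqref{eq:D}.

Integrating \eqref{eq:fisher} gives $\int_t^\infty\Gamma_s\dd s\le C\delta^2/(e^t-1)^2$. Put $t_0\deq\delta^2/d$. Summing over unit intervals and over dyadic intervals, respectively, we obtain
\[
\int_1^\infty\sqrt{\Gamma_t}\dd t\le C\delta\,,\qquad\int_{t_0}^1t^2\,\Gamma_t\dd t\le C\delta^2\log(d/\delta)\,.
\]
For $t\ge1$, we use the direct consequence $-\partial_t\Delta_t\le\theta_t\Delta_t+\sqrt{\FI_t}$ of \eqref{eq:ode}. It gives $\Delta_t\le C\delta$ for these times, and then \eqref{eq:N} gives $N_1\le C\delta$.

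For $t\le1$, we have $a(u)\le2a(t)$, so $\theta_t\le a(t)/t$ and $\eta_t\le Ca(t)\,t^{-3/2}$. By \eqref{eq:N} and Young's inequality,
\begin{align*}
-\partial_t(tN_t^2)&\le-N_t^2+4a(t)N_t^2+3N_t\bigl(t\sqrt{\Gamma_t}+Ca(t)\,t^{-1/2}\Delta_t\bigr)\\
&\le-\frac12N_t^2+\frac{Ca(t)^2}t\,(\Delta_t^2+tN_t^2)+Ct^2\,\Gamma_t\,.
\end{align*}
Adding twice this inequality to \eqref{eq:D} cancels the term $N_t^2$. Thus $V_t\deq\Delta_t^2+2tN_t^2$ satisfies
\[
-\partial_tV_t\le\Bigl(2+\frac{Ca(t)^2}t\Bigr)V_t+Ct^2\,\Gamma_t\,.
\]
Gr\"onwall's inequality yields $\Delta_{t_0}^2\le C\delta^2\log(d/\delta)\exp(CI_2(t_0))$. The result follows from \eqref{eq:stop} and $I_2(t_0)\le2I_2(\delta/d)$.
\end{proof}

\begin{remark}
Two questions remain open. First, for one-sided bounds in a fixed dimension $d\ge2$, our results only place the threshold for $\beta$ in $[1/2,1]$. Second, \eqref{eq:two_ub} requires both targets to be regular, whereas \eqref{eq:cep} needs no regularity of $\nu$. We do not know whether this requirement can be dropped.
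\end{remark}

\appendix
\section{Remaining proofs}

\subsection{Proof of Lemma~\ref{lem:third}}\label{app:third}

Define $g_u$ by $\log(q_t^\mu/\gamma)(x)=g_u(e^{-t}x)$. Then $\|\nabla^2g_u\|_{\op}\le a(u)/u$. Mehler's formula gives $e^{g_u}=e^{g_{u-s}}*\cN(0,sI)$ for $0<s<u$. Take $s\deq u/(2+2a(1))$, fix $y$, and put
\[
G(z)\deq g_{u-s}(y+\sqrt s\,z)\,,\qquad\pi\propto e^G\gamma\,.
\]
We have $\|\nabla^2G\|_{\op}\le a(u)/(1+2a(1))\le1/2$, so the Poincar\'e constant of $\pi$ is at most $2$. The tensor $s^{3/2}\,\nabla^3g_u(y)$ is the third cumulant of $\pi$.

Let $w$ be a unit vector and $A$ a symmetric matrix. Put $\bar z\deq z-\E_\pi z$ and $Q\deq\langle\bar z,A\bar z\rangle$. Since $\E_\pi\partial_wQ=0$, integration by parts gives
\[
s^{3/2}\,\langle\nabla^3g_u(y),w\otimes A\rangle=\Cov_\pi(\langle w,z\rangle,Q)=\Cov_\pi(\partial_wG,Q)\,.
\]
By the Poincar\'e inequality, $\Var_\pi(\partial_wG)\le2a(u)^2$ and $\Var_\pi Q\le8\,\E_\pi\|A\bar z\|^2\le16\,\|A\|_{\HS}^2$. Hence $\|\partial_w\nabla^2g_u\|_{\HS}\le Ca(u)\,u^{-3/2}$. The lemma follows because $e^{-3t}u^{-3/2}=(e^{2t}-1)^{-3/2}$. \qed

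\subsection{Proof of the lower bound in Theorem~\ref{thm:two}}\label{app:riesz}

It suffices to treat $d=2$. Indeed, a Gaussian factor preserves both the Hessian bounds and $W_2$, and a selection for the products projects to a selection in the plane.

Let $n\deq\lfloor\log_{16}(1/\delta)\rfloor$. Put $b_k\deq c_0\,a(16^{-k})$ for $1\le k\le n$ and $b_k\deq0$ for $k>n$. Here $c_0$ is a small constant with $c_0\,a(1)\le1/10$. Define the symmetric measure
\[
\mu(\mathrm dx)\propto f(x_1)\,\gamma(\mathrm dx)\,,\qquad f(y)\deq\prod_k\bigl(1+b_k\cos(4^ky)\bigr)\,.
\]
For $j\ge0$ and either sign, we can write
\begin{equation}\label{eq:prim}
\prod_{k>j}\bigl(1\pm b_k\cos(4^ky)\bigr)=1+P'(y)\,,\qquad P\text{ odd}\,,\quad|P|\le4^{-j}\,b_{j+1}\,.
\end{equation}
To see this, expand the product into cosines. The terms whose largest index is $k$ have frequencies at least $\frac23\,4^k$, and their coefficients have total mass at most $b_{j+1}\,1.1^{k-j-1}$. Integrating and summing over $k$ gives \eqref{eq:prim}.

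\paragraph{Membership in the class.}
Only the first coordinate contributes to \eqref{eq:tweedie}. We must therefore show that, for every $y$, the law proportional to $f(y+\sqrt u\,z)\,\gamma(\mathrm dz)$ on $\R$ has variance within $a(u)$ of $1$. Choose $j\ge0$ with $16^{-j-1}<u\le16^{-j}$, and put $\eta\deq4c_0\,a(u)$.

Up to a constant factor, the product over $k\le j$ equals $e^{L(z)}$, where $L(0)=0$. Since $a$ is a profile,
\[
|L'|\le2\sum_{k\le j}b_k4^k\sqrt u\le2c_0\,a(u)\sum_{k\le j}(4^k\sqrt u)^{1/2}\le\eta\,.
\]
By \eqref{eq:prim}, the product over $k>j$ equals $1+\tilde P'(z)$ with $|\tilde P|\le\eta$. One integration by parts gives
\[
\int z^i\,e^L\,(1+\tilde P')\dd\gamma=\int z^i\dd\gamma+O(\eta)\qquad(i=0,1,2)\,,
\]
with an absolute implied constant. The variance is thus $1+O(\eta)$, and $\cO(\mu)\subset\cF_2^\pm$ once $c_0$ is small enough.

\paragraph{The test function.}
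Let $\Phi$ be the odd function of $x_1$ with $\Phi'(y)=\prod_k(1-b_k\cos(4^ky))$. By Poisson summation, the Gaussian integral of a nonnegative $\frac\pi2$-periodic function lies between $0.99$ and $1.01$ times its mean over a period. Moreover, $\sum_ki_k4^k=0$ with integers $|i_k|\le3$ forces every $i_k$ to vanish. The means of $f$ and $(\Phi')^2f$ therefore factor over $k$, and they equal $1$ and $\prod_k(1-b_k^2/2)$. Consequently,
\[
\|\nabla\Phi\|_{L^2(\mu)}^2\le2\exp\Bigl(-\frac12\sum_kb_k^2\Bigr)\eqqcolon\Lambda^{-2}\,.
\]

Using \eqref{eq:prim} with $j=0$ and integrating by parts, we find $\int|y|\,f\dd\gamma\ge0.69$ and $\int y^2f\dd\gamma\le1.2$. Also, \eqref{eq:prim} gives $|\Phi(x)-x_1|\le0.1$. Hence $\E_\mu|\Phi|\ge1/2$ and $\mom(\mu)\le2$. Finally, $|\Phi''|\le B\deq4.4^n$, and $B\Lambda^2\le16^n\le1/\delta$.

Lemma~\ref{lem:rot} now gives $1+\omega(\cF_2^\pm,\delta)/\delta\ge\Lambda/20$. Since $I_2(\delta)\le(\log16)\sum_{k=0}^na(16^{-k})^2$, this proves \eqref{eq:two_lb}. \qed

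\end{document}
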